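# A Pigeonhole Proof for Regret Matching with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Saran and Serrano described the recurrent classes of regret matching with finite memory through sets of action profiles that are closed under same-or-better replies. We give a short proof of their results, treating the processes with and without sampling together. The main step is a pigeonhole argument: when samples are small, every recurrent class has a state at which the support of next period's play is itself a closed product set. We also shorten the analysis of their example on correlated equilibria. A separate argument shows that small samples are unnecessary: it is enough that memory exceed the sample size by a constant depending on the game.

**Keywords** Regret matching · Finite memory · Recurrent classes · Same-or-better replies

## 1 Introduction

A finite game is played repeatedly by players who recall the last $m$ periods. Each player looks at $s$ of these periods, possibly all of them. She then either repeats her latest action in the sample or moves to an action that would have done better in its place.

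Saran and Serrano [7] proved two main results about this process. First, the profiles played in a recurrent class form a set that is closed under same-or-better replies and has no closed product set as a proper subset, while each minimal closed product set supports a recurrent class. Second, if $s/m$ is small, the recurrent classes correspond exactly to the minimal closed product sets. We prove both from the definitions, for all finite games and with the same bound on $s/m$.

The only real difficulty is to find a closed *product* set among the profiles of a recurrent class. We observe that such a set need not be constructed. Players choose independently, so the profiles that can be played next always form a product set. This set is closed as soon as each of its elements appears $s$ times in memory, and a count shows that this happens at some state of the class.

### 1.1 Related Literature

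Regret matching is due to Hart and Mas-Colell [1], whose players have unbounded memory. The finite-memory model, the notions in Sect. 3, and the results below other than Proposition 4.4 are those of [7], which contains the only earlier proofs we know.

For the sampling theorem, [7] introduces an operator on sets of profiles and iterates it to a fixed point. Starting from a monomorphic state, the process is then steered through the iterates, level by level and profile by profile, with different players sampling different blocks of the history. Our proof has no operator, no iteration and no schedule of blocks. We keep three elementary observations from [7]: closed product sets trap the process, inertia produces monomorphic states, and a player may sample $s$ copies of one profile. Thus our proof of Proposition 4.1 condenses theirs, and the new argument is the proof of Proposition 4.3.

Sampling from a finite history, and exploiting samples of identical profiles, go back to Young [8]. Hurkens [3] and Young [9] obtain convergence to minimal curb sets under best-reply rules. Josephson [4] proves an analogous result for minimal sets closed under better replies, and Kets and Voorneveld [6] for minimal prep sets. The general idea of adding new plays to memory until none is available is familiar from this literature, notably [3]. Holdahl and van den Nouweland [2] show that Young's process needs no small-sample assumption in $2\times2$ coordination games, a result similar in spirit to Proposition 4.4.

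### 1.2 Plan of the Paper

Sections 2 and 3 define the process and the closed sets. Section 4 states the results on recurrent classes, and Sect. 5 turns to correlated equilibria. All proofs are in Sect. 6.

## 2 Regret Matching with Finite Memory and Sampling

Let $G$ be a finite game with action sets $A_i$, payoffs $\pi_i$, and set of profiles $A=\prod_i A_i$. Fix integers $1\le s\le m$. A *state* $h\in A^m$ lists the last $m$ profiles played.

At state $h$, player $i$ draws $s$ of the $m$ periods, every selection having positive probability. Let $x^1,\dots,x^s$ be the sampled profiles in chronological order. Her regret for an action $b_i\ne x_i^s$ is

$$
R_i(b_i)=\frac1s\sum_{k:\;x_i^k=x_i^s}\bigl[\pi_i(b_i,x^k_{-i})-\pi_i(x^k)\bigr]. \tag{1}
$$

She plays $b_i$ with probability $q(R_i(b_i))$, which is positive exactly when $R_i(b_i)>0$. She plays $x_i^s$ with the remaining probability, which is assumed positive (*inertia*). Players sample and randomize independently. The new profile is appended to $h$ and the oldest one is dropped. The case $s=m$ is the process without sampling.

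Let $F(h)$ be the set of profiles played with positive probability at state $h$. By independence, **$F(h)$ is a nonempty product set**.

A set of states is *absorbing* if the process cannot leave it, and a *recurrent class* is a minimal nonempty absorbing set. Every nonempty absorbing set contains a recurrent class. By minimality, a recurrent class lies inside any absorbing set it meets, and each of its states has a predecessor in the class. We write $A(C)$ for the set of profiles occurring in the states of a recurrent class $C$. Note that $F(h)\subseteq A(C)$ for $h\in C$.

## 3 Sets Closed Under Same-or-Better Replies

For $a\in A$, put

$$
B_i(a)=\{a_i\}\cup\{b_i\in A_i:\pi_i(b_i,a_{-i})>\pi_i(a)\},\qquad B(a)=\prod_i B_i(a).
$$

**Definition 3.1** A nonempty set $S\subseteq A$ is a *CUSOBR set* if $B(a)\subseteq S$ for all $a\in S$. A *PCUSOBR set* is a CUSOBR set that is also a product set. An *$\omega$-set* is a CUSOBR set none of whose proper subsets is a PCUSOBR set.

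The minimal PCUSOBR sets are therefore the $\omega$-sets that are products. A singleton $\{a\}$ is a PCUSOBR set exactly when $a$ is a pure Nash equilibrium.

## 4 Results

The first result holds for every $s\le m$. Taking $s=m$ gives Proposition 4.1 of [7].

**Proposition 4.1** (a) *Every PCUSOBR set contains $A(C)$ for some recurrent class $C$.*

(b) *If $C$ is a recurrent class, then $A(C)$ is a CUSOBR set and lies inside every PCUSOBR set that it meets. In particular, $A(C)$ is an $\omega$-set.*

### 4.1 Weakly Acyclic Games

Call $G$ *weakly acyclic under better replies* if every profile starts a finite sequence $a^1,a^2,\dots$ with $a^{k+1}\in B(a^k)$ that ends at a pure Nash equilibrium. We recover Corollary 4.4 of [7].

**Corollary 4.2** *In such a game, the recurrent classes are exactly the singletons $\{(a,\dots,a)\}$ with $a$ a pure Nash equilibrium.*

### 4.2 Random Sampling

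The next result is Proposition 4.5 of [7], with the bound used in its original proof.

**Proposition 4.3** *If $m>s|A|$, then $C\mapsto A(C)$ is a bijection from the recurrent classes onto the minimal PCUSOBR sets.*

In [7] this is worded as an equivalence between $C$ being a recurrent class and $A(C)$ being a minimal PCUSOBR set. Since different sets of states can involve the same profiles, that wording has to be read as the correspondence above, which is what the proof in [7] establishes.

The following supplement, which no other result depends on, allows $s/m$ to be arbitrarily close to one.

**Proposition 4.4** *For every game $G$ there is an integer $d$ such that the conclusion of Proposition 4.3 holds whenever $m-s\ge d$.*

## 5 Connections with Correlated Equilibria

With unbounded memory, the empirical distribution of regret matching approaches the set of correlated equilibria almost surely [1]. Example 5.1 of [7] shows that finite memory can destroy this property. It uses the following game, in which we take $0\le\epsilon\le1$.

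| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $U$ | $0,\,20$ | $50,\,15$ | $60,\,20$ |
| $D$ | $10,\,30$ | $40,\,35$ | $60+\epsilon,\,25$ |

Let $s=m$ and $q(R)=\max\{R,0\}/c$, where $c>15$ guarantees inertia.

**Proposition 5.1** *Fix $m$. For $\epsilon>0$, the only correlated equilibrium is the uniform distribution on $\{U,D\}\times\{X,Y\}$. Yet from every initial state the frequency of $(U,Z)$ converges almost surely to a constant, and this constant tends to $1$ as $\epsilon\to0$.*

We use the limiting argument of [7]. The case-by-case computation of the transition matrix made there can be omitted, because only continuity in $\epsilon$ matters.

## 6 Proofs

By (1), a player whose sample consists of $s$ copies of $a$ can choose any action in $B_i(a)$. Hence

$$
B(a)\subseteq F(h)\quad\text{whenever $a$ occurs at least $s$ times in $h$.} \tag{2}
$$

*Proof of Proposition 4.1* (a) Any action that player $i$ can choose at $h$ lies in $B_i(x)$ for some profile $x$ in $h$: either it is $x_i^s$, or some term of (1) is positive. So if $P$ is a PCUSOBR set, then $P^m$ is absorbing and contains a recurrent class.

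(b) Let $a\in A(C)$. Passing to predecessors, we find a state of $C$ that ends with $a$. By sampling the latest period and using inertia, the players can repeat $a$ indefinitely. Thus

$$
(a,\dots,a)\in C\quad\text{for every } a\in A(C). \tag{3}
$$

Now (2) gives $B(a)\subseteq A(C)$. If $a$ belongs to a PCUSOBR set $P$, then $C$ meets the absorbing set $P^m$, so $A(C)\subseteq P$. □

*Proof of Corollary 4.2* If $a$ is a pure Nash equilibrium, part (a) applied to $\{a\}$ shows that $\{(a,\dots,a)\}$ is a recurrent class. Conversely, for any recurrent class $C$, weak acyclicity puts a pure Nash equilibrium $a$ in the CUSOBR set $A(C)$, and part (b) gives $A(C)=\{a\}$. □

*Proof of Proposition 4.3* Let $C$ be a recurrent class. We claim that at some state $h\in C$, *every profile in $F(h)$ already occurs at least $s$ times in $h$*. Otherwise the process could run for $m$ periods inside $C$, each time playing a profile that occurs fewer than $s$ times in the current state. Nothing played in this run is forgotten during it, so no profile is played more than $s$ times. This gives $m\le s|A|$, a contradiction. For the state $h$ of the claim, (2) yields $B(a)\subseteq F(h)$ for all $a\in F(h)$. So the product set $F(h)\subseteq A(C)$ is a PCUSOBR set.

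The $\omega$-set $A(C)$ thus contains a PCUSOBR set, and is therefore itself a minimal PCUSOBR set. Conversely, each minimal PCUSOBR set contains some $A(C)$ by Proposition 4.1(a), and equals it by minimality. Finally, two recurrent classes with the same profiles share a state by (3), so they coincide. □

This completes the proof of the results of [7] on recurrent classes. It remains to treat the supplement and the example.

*Proof of Proposition 4.4* By the last paragraph of the preceding proof, it suffices to find a PCUSOBR set inside $A(C)$ for each recurrent class $C$.

Let $K=\max_i|A_i|$, and let $\Delta$ bound the absolute change in a player's payoff when she deviates. Choose an integer $r\ge1$ with $rg>K\Delta$ for every positive gain $g$ from a unilateral deviation, and put $d=2K+r$. If $m-s\ge d$, each of the last $d$ periods is the latest period of some sample. By inertia, each player can therefore replay any action she used in the last $d$ periods.

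Say that a list of profiles *spans* the smallest product set containing them. Every nonempty product set is spanned by a list of length $K$. Among the lists of length $K$ that end a state of $C$, choose one, $w$, whose span $P$ has the most elements. Let $a\in P$ and $b\in B(a)$, and write $a^{(r)}$ for $r$ consecutive plays of $a$. By replaying actions, the players can follow $w$ with

$$
a^{(r)},\,w,\,a^{(r)},\,w,\,\dots,\,a^{(r)},
$$

continued for at least $s$ periods. In particular $a\in A(C)$, so $P\subseteq A(C)$.

Now let everyone sample the last $s$ periods. If $n\ge1$ of these lie in blocks $a^{(r)}$, at most $Kn/r$ lie in copies of $w$. For a player with $b_i\ne a_i$, put $g=\pi_i(b_i,a_{-i})-\pi_i(a)>0$. Then (1) gives $sR_i(b_i)\ge n(g-K\Delta/r)>0$. Hence $b$ can be played next.

At each of the following $K$ moves, both $b$ and the last copy of $w$ in the display are still within the last $d$ periods. The players can thus produce a list of length $K$ spanning the smallest product set that contains $P\cup\{b\}$. The choice of $w$ forces $b\in P$, so $P$ is a PCUSOBR set. □

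*Proof of Proposition 5.1* For all $\epsilon\ge0$, the steps

$$
(U,X)\to(D,X)\to(D,Y)\to(U,Y)\to(U,Z),\qquad (D,Z)\to(D,X)
$$

are better replies, so every CUSOBR set contains $(U,Z)$. By Proposition 4.1(b) and (3), every recurrent class contains the state $z$ in which only $(U,Z)$ is played. There is therefore a single recurrent class. A finite Markov chain with a single recurrent class has a unique invariant distribution, to which the state frequencies converge almost surely from any initial state (see, e.g., [5]). Call this distribution $\mu_\epsilon$.

At $\epsilon=0$ the profile $(U,Z)$ is a Nash equilibrium, so $\mu_0(z)=1$. The transition probabilities are continuous in $\epsilon$, because $q$ and (1) are. Every limit point of $\mu_\epsilon$ as $\epsilon\to0$ is thus invariant for the chain with $\epsilon=0$, and hence $\mu_\epsilon(z)\to1$.

Finally, let $p$ be a correlated equilibrium for some $\epsilon>0$. The incentive constraint against replacing $Z$ by $X$ gives $p(D,Z)=0$. The constraints against $U\to D$, $Y\to X$, $D\to U$ and $X\to Y$ then give, in this order,

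$$
p(U,X)+\tfrac{\epsilon}{10}\,p(U,Z)\le p(U,Y)\le p(D,Y)\le p(D,X)\le p(U,X).
$$

So $p$ is uniform on $\{U,D\}\times\{X,Y\}$. This distribution is a mixed Nash equilibrium, and hence a correlated equilibrium. □
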